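\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Existence and Nonexistence of Optimal Controls in the Nonlocal Spatial Ramsey Model on $\R^n$, with and without Local Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Most spatial versions of the Ramsey model let capital spread according to a heat equation (cf.\ \citealp{brito04}, \citealp{boucekkine}, or the survey by \citealp{fabbri}). \citet{frerickA} added two nonlocal effects to this description. Capital may jump between distant places, and productivity grows at a rate which depends on the capital installed nearby. Their main result, Theorem 4.1, states that the central planner of such an economy has an optimal consumption plan. It requires one space dimension, a H\"older continuous initial capital, a smallness condition on this capital and on all feasible consumption plans, and a Laplace operator with a positive weight $\alpha$.

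The last requirement works against the purpose of the model. Jumps preserve sharp differences between neighboring locations, whereas any amount of local diffusion smoothes them at once. For $\alpha=0$, \citet{frerickB} formulated the control problem on a bounded domain and solved the state equation. We are not aware of an existence theorem for optimal controls of this model with $\alpha=0$. Related work treats spillovers in economies without capital diffusion (cf.\ \citealp{brock}, \citealp{santambrogio}) or linear state equations (cf.\ \citealp{calvia}). The difficulty is that the problem is not convex, and that nothing prevents capital from oscillating faster and faster in space along a minimizing sequence.

We study the problem on $\R^n$ for every $n$ and every $\alpha\ge0$. For $\alpha>0$, an optimal control exists for all square integrable initial and target distributions, Lipschitz nonlinearities, concave utilities and bounded, closed, convex control sets, as soon as some feasible plan has finite utility (Theorem \ref{parabolic}). No smallness and no H\"older continuity are needed. This step rests on a standard compactness lemma.

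Our main result concerns $\alpha=0$ (Theorem \ref{main}). Here we assume that consumption is subject to pointwise bounds and a bound on its $L^2$ norm, that utility is Lipschitz and strongly concave, and that the nonlinearities have locally Lipschitz derivatives. We show that \emph{irregularity of the data} can take over the role of the Laplace operator. If the initial capital or the target does not coincide, on any set of positive measure, with a Lipschitz function of the location and the other local data, then an optimal control exists, and every minimizing sequence has a strongly convergent subsequence. The targets with this property form a dense $G_\delta$ set. They also include all but countably many points of every line whose direction belongs to this set. Two counterexamples show that neither the irregularity nor the strong concavity can be omitted (Theorems \ref{flat} and \ref{strong}). In particular, existence for all data holds if $\alpha>0$ and fails if $\alpha=0$.

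Generic solvability of nonconvex problems is a classical theme (cf.\ \citealp{baranger}, \citealp{lebourg}, \citealp{zaslavski}). The criterion obtained here is explicit, and it does not depend on the utility, the production function or the kernels. Its proof uses two known ideas. One is the variational principle of \citet{ekeland}, applied to a penalty functional as in \citet{liyong}. The other is that several optimal trajectories cause a kink of the value function, and that such kinks lie on countably many Lipschitz graphs (cf.\ \citealp{zajicek}, \citealp{cannarsa}). The counterexamples use oscillating sequences in the tradition of \citet{young}.

\section{The Model}

Let $n\ge1$, $T>0$, $Q:=\R^n\times(0,T)$ and $H:=L^2(\R^n)$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and $*$ for convolution in space. For $\nu>0$ let
\[\Gamma_\nu(x):=(2\pi\nu^2)^{-n/2}\exp\bigl(-|x|^2/(2\nu^2)\bigr).\]
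We fix diffusion weights $\alpha,\beta\ge0$, a depreciation rate $\delta\ge0$ and ranges $0<\mu\le\varepsilon$, and we put $b:=\beta+\delta$. In the model of \citet{frerickA}, capital $k$ and consumption $c$ are linked by
\begin{equation}\label{state}
k_t-\alpha\Delta k=\cN(t,k)-c\quad\text{on }Q,\qquad k(\cdot,0)=k_0,
\end{equation}
where
\begin{gather*}
\cN(t,k):=-bk+\beta\,\Gamma_\varepsilon*k+A_0\,F(t,\Phi(k))\,p(k),\\
\Phi(k):=\bigl(\Gamma_\mu*\phi(k),\ \Gamma_\varepsilon*\phi(k)\bigr),\qquad
F(t,\Phi_1,\Phi_2):=\exp\Bigl(\frac{t\,\Phi_1}{\Phi_2+\xi}\Bigr).
\end{gather*}
Here $p$ is the production function, $A_0$ is the initial productivity, and $F$ describes its endogenous growth. We denote by $F_1,F_2$ the derivatives of $F$ with respect to $\Phi_1,\Phi_2$.

Given $\tau,\gamma,\rho_1,\rho_2>0$, a utility function $U$ and a target $k_T$, the planner solves
\begin{equation}\label{OCP}
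\min_{c\in\Uad}\ J(c):=-\int_Q\omega\,U(c)\,dx\,dt+\cS(c),\qquad \omega(x,t):=e^{-\tau t-\gamma|x|^2},
\end{equation}
where, with $k=k(c)$ the solution of \eqref{state},
\[\cS(c):=\frac1{2\rho_1}\|k(\cdot,T)-k_T\|_H^2+\frac1{2\rho_2}\|\min\{0,k\}\|_Q^2 .\]
The following assumption is in force throughout.

\begin{ass}\label{basic}
a) The function $p:\R\to\R$ is Lipschitz continuous with $p(0)=0$. Moreover, $A_0\in L^\infty(\R^n)$ and $k_0,k_T\in H$.\\
b) The function $\phi:\R\to[0,\infty)$ is Lipschitz continuous. Either $\xi>0$, or $\xi=0$ and $\phi>0$.\\
c) The set $\Uad\subset L^2(Q)$ is bounded, closed and convex.\\
d) The function $U:\R\to[-\infty,\infty)$ is concave and upper semicontinuous, and $\int_Q\omega U(c)>-\infty$ for some $c\in\Uad$.
\end{ass}

In contrast to \citet{frerickA}, we do not ask $p$ to be bounded or concave, or $A_0$ to be square integrable. Thus linear and S-shaped technologies and a constant initial productivity are admitted.

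\begin{lemma}\label{lip}
We have $\|\cN(t,k)\|_H\le C\|k\|_H$ for $t\in[0,T]$ and $k\in H$. If $k$ ranges over a bounded subset of $H$, the values of $\Phi(k)$ stay in a compact convex subset of $\{\Phi_2+\xi>0\}$, and $\cN$ is Lipschitz continuous in $(t,k)$ with values in $H$.
\end{lemma}

\begin{proof}
As observed in \citet[Lemma 2.1]{frerickA}, $\Gamma_\mu\le(\varepsilon/\mu)^n\Gamma_\varepsilon$. Hence $1\le F(t,\Phi(k))\le\exp(T(\varepsilon/\mu)^n)$, which gives the first claim. The Cauchy--Schwarz inequality yields
\[\|\Phi(k)-\Phi(\tilde k)\|_{L^\infty}\le C\|k-\tilde k\|_H ,\]
so $\Phi(k)$ is bounded on bounded sets. If $\xi=0$, choose $M$ with $\|\Gamma_\varepsilon\|_{L^\infty}\|k\|_H^2\le M^2/2$ on the given set. Then Chebyshev's inequality gives $\Gamma_\varepsilon*\phi(k)\ge\frac12\min_{[-M,M]}\phi>0$. This proves the second claim. Consequently, $F(t,\Phi(k))$ is bounded and Lipschitz with values in $L^\infty$, while $p(k)$ is bounded and Lipschitz with values in $H$.
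\end{proof}

\section{Solutions of the Capital Accumulation Equation}

The state equation is well posed whether or not local diffusion is present. Let
\[W(0,T):=L^2(0,T;H^1(\R^n))\cap H^1(0,T;H^{-1}(\R^n)).\]

\begin{theorem}\label{wellposed}
For every $\alpha\ge0$ and $c\in L^2(Q)$, equation \eqref{state} has a unique mild solution $k(c)\in C([0,T];H)$. The map $c\mapsto k(c)$ into this space is Lipschitz continuous on bounded sets. For $\alpha>0$, $k(c)$ is the unique weak solution in $W(0,T)$. Bounded sets of controls give bounded sets of states in $W(0,T)$ if $\alpha>0$, and in $H^1(0,T;H)$ if $\alpha=0$.
\end{theorem}

\begin{proof}
A mild solution is a solution of
\[k(t)=e^{\alpha t\Delta}k_0+\int_0^te^{\alpha(t-s)\Delta}\bigl(\cN(s,k(s))-c(s)\bigr)\,ds ,\]
and $e^{\alpha t\Delta}$ has norm at most one on $H$. By Lemma \ref{lip}, Banach's fixed point theorem gives a unique local solution. The linear growth of $\cN$ and Gronwall's lemma bound it by $C(\|k_0\|_H+\|c\|_Q)$, so it is global. Gronwall's lemma also gives the Lipschitz estimate.

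For $\alpha>0$, the linear heat equation with initial value in $H$ and source in $L^2(Q)$ has a unique weak solution in $W(0,T)$. It depends continuously on these data and equals the mild solution (cf.\ \citealp[Chapter XVIII]{dautray}). We apply this to the source $\cN(t,k)-c$. For $\alpha=0$, the bound on $k_t$ is read off from \eqref{state}.
\end{proof}

For $\alpha=0$, equation \eqref{state} thus holds as an ordinary differential equation at almost every location. In this case we also need the shadow cost $\lambda$ of capital. With $F$, $F_1$, $F_2$ evaluated at $(t,\Phi(k))$, we set
\begin{equation}\label{fields}
\begin{gathered}
g:=\beta\,\Gamma_\varepsilon*k,\qquad a:=F,\qquad G:=\beta\,\Gamma_\varepsilon*\lambda,\\
h:=\Gamma_\mu*\bigl(\lambda A_0p(k)F_1\bigr)+\Gamma_\varepsilon*\bigl(\lambda A_0p(k)F_2\bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{gradient}
Let $\alpha=0$ and $p,\phi\in C^1(\R)$. Then $\cS$ is continuously differentiable on $L^2(Q)$. Its gradient at $c$ is $-\lambda$, where $k=k(c)$ and $\lambda$ solves the linear problem
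\begin{equation}\label{adjoint}
\begin{split}
-\lambda_t&=(A_0a\,p'(k)-b)\lambda+G+h\,\phi'(k)+\min\{0,k\}/\rho_2,\\
\lambda(T)&=(k(T)-k_T)/\rho_1 .
\end{split}
\end{equation}
For $c$ in a bounded set, the fields $Z(c):=(g,a,G,h)$ are bounded in the space $C^{1/2}([0,T];W^{1,\infty}(\R^n))^4$.
\end{lemma}

\begin{proof}
By dominated convergence, $\cN(t,\cdot):H\to H$ has the G\^ateaux derivative
\begin{align*}
\cN'(t,k)v={}&(A_0Fp'(k)-b)v+\beta\,\Gamma_\varepsilon*v\\
&+A_0p(k)\bigl[F_1\,\Gamma_\mu*(\phi'(k)v)+F_2\,\Gamma_\varepsilon*(\phi'(k)v)\bigr].
\end{align*}
These operators are uniformly bounded for bounded $k$. Equation \eqref{adjoint} reads $-\lambda_t=\cN'(t,k)^*\lambda+\min\{0,k\}/\rho_2$, so it has a unique solution in $H^1(0,T;H)$.

Given $w\in L^2(Q)$, let $v_t=\cN'(t,k)v-w$ and $v(0)=0$. Then $k+rv$ is the state of a control $c+rw+o(r)$, where the remainder is measured in $L^2(Q)$. Theorem \ref{wellposed} gives $k(c+rw)=k+rv+o(r)$. Integrating $\frac d{dt}\langle\lambda,v\rangle_H$, we find that the derivative of $\cS$ in the direction $w$ is $-\int_Q\lambda w$. For fixed $v$, the map $k\mapsto\cN'(t,k)^*v$ is continuous on $H$, again by dominated convergence. Gronwall's lemma then shows that $\lambda$ depends continuously on $c$.

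Finally, for bounded $c$, both $k$ and $\lambda$ are bounded in $H^1(0,T;H)$, and hence in $C^{1/2}([0,T];H)$. The products $\lambda A_0p(k)F_i$ are therefore bounded in $C^{1/2}([0,T];L^1(\R^n))$. Convolution with a Gaussian maps both $H$ and $L^1$ continuously into $W^{1,\infty}$. Together with Lemma \ref{lip}, this proves the last claim.
\end{proof}

\section{The Planner's Optimum - Existence with Local Diffusion}

For $\alpha>0$ it is enough to pass to the limit almost everywhere. No pointwise bound on the state is required, and so the restrictions on the dimension and on the size of the data disappear.

\begin{theorem}\label{parabolic}
Let $n\ge1$, $\alpha>0$, and let Assumption \ref{basic} hold. Then \eqref{OCP} has an optimal control, and its state lies in $W(0,T)$. This remains true if one or both of the constraints $k\ge0$ and $k(\cdot,T)\ge k_T$ are added, provided that some $c\in\Uad$ with $J(c)<\infty$ satisfies them.
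\end{theorem}

\begin{proof}
We first show that $c_m\rightharpoonup c$ in $L^2(Q)$ implies $k_m:=k(c_m)\rightharpoonup k(c)$ in $W(0,T)$. By Theorem \ref{wellposed} it suffices to identify the limit $k$ of a weakly convergent subsequence. The Aubin--Lions lemma (cf.\ \citealp{simon}) states that bounded subsets of $W(0,T)$ are relatively compact in $L^2(B\times(0,T))$ for every ball $B$. So we may assume $k_m\to k$ almost everywhere.

For almost every $t$, the functions $\phi(k_m(t))-\phi(0)$ are bounded in $H$ and converge almost everywhere, hence weakly. It follows that $\Phi(k_m(t))\to\Phi(k(t))$ pointwise. Thus $A_0F(t,\Phi(k_m))p(k_m)$ converges almost everywhere and, being bounded in $L^2(Q)$, weakly. All other terms in \eqref{state} are linear, so $k=k(c)$.

The function $U$ has an affine majorant and $\omega\in L^1(Q)\cap L^2(Q)$. Hence $c\mapsto-\int_Q\omega U(c)$ is bounded from below on $\Uad$ and, by Fatou's lemma, lower semicontinuous. As it is convex, it is weakly lower semicontinuous. The two terms of $\cS$ are convex and continuous functions of $k\in W(0,T)$, and the additional constraints define closed convex subsets of $W(0,T)$. Therefore the weak limit of any weakly convergent minimizing sequence is optimal. Such a sequence exists since $\Uad$ is weakly sequentially compact.
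\end{proof}

The same argument allows an unbounded domain to be combined with an infinite horizon.

\begin{corollary}
Let $\alpha>0$ and $c_{max}\in H$. Consider all controls with $0\le c(x,t)\le c_{max}(x)$ and $k(c)\ge0$ on $\R^n\times(0,\infty)$. If $\int_0^\infty\int_{\R^n}\omega U(c)\,dx\,dt$ is finite for one of them, then one of them maximizes this integral.
\end{corollary}

\begin{proof}
The controls form a bounded subset of $L^2(e^{-\tau t}dx\,dt)$. As above, the integral is bounded from above on this set and weakly upper semicontinuous. Weak convergence in this space implies weak convergence in $L^2(Q)$ for every $T$, so the constraints pass to the limit.
\end{proof}

\section{The Planner's Optimum - Existence without Local Diffusion}

From now on, $\alpha=0$. In this section we add the following assumption. Part a) covers the example of a control set given by \citet{frerickA}.

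\begin{ass}\label{smooth}
a) There are $\overline C\ge0$ and $c_{min},c_{max}\in L^2(Q)$ with values in a compact interval $I$ such that
\[\Uad=\{c\in\cB:\|c\|_Q\le\overline C\},\qquad \cB:=\{c\in L^2(Q):c_{min}\le c\le c_{max}\}.\]
b) On $I$, the function $U$ is Lipschitz continuous, and $U(c)+\frac\kappa2c^2$ is concave for some $\kappa>0$.\\
c) The functions $p$ and $\phi$ have locally Lipschitz continuous derivatives.
\end{ass}

Let $\cB_x$ be the set of all $w\in L^2(0,T)$ with $c_{min}(x,\cdot)\le w\le c_{max}(x,\cdot)$. Let $\Omega$ be the set of locations where the planner has a choice, that is, where $\cB_x$ has more than one element. For $v\in H$ we collect the local data in
\[X_v(x):=\bigl(x,\,v(x),\,A_0(x),\,c_{min}(x,\cdot),\,c_{max}(x,\cdot)\bigr)\in Y:=\R^{n+2}\times L^1(0,T)^2 .\]

\begin{definition}[Irregular Distribution]
A function $f\in H$ is {\rm irregular relative to} $v\in H$ if the set $\{x\in\Omega:f(x)=\Lambda(X_v(x))\}$ has measure zero for every Lipschitz function $\Lambda:Y\to\R$.
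\end{definition}

\begin{remark}
Suppose that $v$, $A_0$ and the consumption bounds are Lipschitz continuous in $x$, the latter uniformly in $t$. Then $f$ is irregular exactly if it is not Lipschitz continuous on any subset of $\Omega$ of positive measure. An example is $f(x)=\exp(B(x_1)-|x|^2)$ for almost every path $B$ of a two-sided Brownian motion, since such paths are nowhere approximately differentiable (cf.\ \citealp{geman}).
\end{remark}

Irregular functions are abundant for arbitrary measurable data as well.

\begin{lemma}\label{generic}
Fix $v\in H$. The functions which are irregular relative to $v$ form a dense $G_\delta$ subset of $H$. If $\zeta$ is one of them and $f\in H$ is arbitrary, then $f+r\zeta$ is irregular for all but countably many $r\in\R$.
\end{lemma}

\begin{proof}
Let $\mathcal K_N$ consist of all $\Lambda\circ X_v$ such that $|\Lambda|$ and the Lipschitz constant of $\Lambda$ are at most $N$. As $Y$ is separable, every sequence in $\mathcal K_N$ has a subsequence which converges pointwise to an element of $\mathcal K_N$. Let $B_N$ be the ball of radius $N$ about the origin. Let $\mathcal E_N$ be the set of all $f\in H$ which agree with an element of $\mathcal K_N$ on a subset of $\Omega\cap B_N$ of measure at least $1/N$. By truncation of $\Lambda$, the irregular functions form the complement of $\bigcup_N\mathcal E_N$. Each $\mathcal E_N$ is closed. To see this, pass to subsequences which converge almost everywhere and take the upper limit of the coincidence sets.

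Suppose that $f$ is an interior point of $\mathcal E_N$. For some $\eta>0$, all functions $f+\eta\{mx_1\}\one_{B_N}$, $m\in\mathbb N$, then lie in $\mathcal E_N$, where $\{\cdot\}$ is the fractional part. Along a subsequence, the associated elements of $\mathcal K_N$ converge pointwise to some $f_\infty$. Given $\theta>0$, choose a step function $u$ with $|f_\infty-f-u|\le\theta$ on $B_N$ outside a set of measure $\theta$. For large $m$ in the subsequence, the set
\[\{x\in B_N:|\eta\{mx_1\}-u(x)|\le2\theta\}\]
has measure at least $1/N-2\theta$. By equidistribution, the upper limit of its measure is at most $4\theta|B_N|/\eta$. This is impossible for small $\theta$. Baire's theorem gives the first claim.

Now suppose that, for uncountably many $r$, we have $f+r\zeta=\Lambda_r\circ X_v$ on a subset of $\Omega$ of positive measure. Two of these subsets, say for $r\ne r'$, must overlap in positive measure. On the overlap, $\zeta=(r-r')^{-1}(\Lambda_r-\Lambda_{r'})\circ X_v$, a contradiction.
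\end{proof}

We now split the planner's problem into one Ramsey problem for each location. Let $Z=(g,a,G,h)$ be bounded and continuous on $\overline Q$. For $w\in\cB_x$, let $s$ solve
\begin{equation}\label{localstate}
s'=-bs+g(x,t)+A_0(x)a(x,t)p(s)-w,\qquad s(0)=k_0(x),
\end{equation}
and put
\[j_x^Z(w):=\int_0^T\Bigl(-\omega U(w)+\frac{\min\{0,s\}^2}{2\rho_2}+Gs+h\phi(s)\Bigr)dt+\frac{(s(T)-k_T(x))^2}{2\rho_1}.\]
The terms $Gs$ and $h\phi(s)$ charge the location for its effect on the rest of the economy. The next lemma shows that this charge is correct even for large changes of consumption, provided that they affect a small region.

\begin{lemma}\label{needle}
Let $c,\tilde c\in\cB$ and $Z=Z(c)$. For a ball $B\subset\R^n$, let $c^B$ equal $\tilde c$ on $B\times(0,T)$ and $c$ elsewhere. Then, as $|B|\to0$,
\[J(c^B)-J(c)=\int_B\Bigl(j_x^Z(\tilde c(x,\cdot))-j_x^Z(c(x,\cdot))\Bigr)dx+o(|B|).\]
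\end{lemma}

\begin{proof}
Let $k=k(c)$, and let $\hat k(x,\cdot)$ solve \eqref{localstate} with $w=c^B(x,\cdot)$. The difference $u:=\hat k-k$ vanishes outside $B$ and is bounded independently of $B$, by Gronwall's lemma. In particular, the integrand in the claim is bounded by $C(1+|k_0|+|k_T|)$. By Young's inequality, $\Gamma_\varepsilon*u$ and $(D_1,D_2):=\Phi(\hat k)-\Phi(k)$ are $O(|B|)$ both in $H$ and in $L^\infty$, uniformly in $t$.

The function $\hat k$ is the exact state of the control $c^B+r$, where
\[r:=\beta\,\Gamma_\varepsilon*u+A_0\bigl[F(t,\Phi(\hat k))-F(t,\Phi(k))\bigr]p(\hat k).\]
Put $r_0:=\beta\,\Gamma_\varepsilon*u+A_0p(k)(F_1D_1+F_2D_2)$. Taylor's formula gives
\[|r-r_0|\le C|B|\,\one_B+C|B|^2|k| .\]
Thus $\|r_0\|_Q=O(|B|)$ and $\|r-r_0\|_Q=O(|B|^{3/2})$. Since $c^B\to c$ in $L^2(Q)$, Lemma \ref{gradient} and the symmetry of the kernels yield
\begin{align*}
\cS(c^B)&=\cS(c^B+r)+\int_Q\lambda r_0+o(|B|)\\
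&=\cS(c^B+r)+\int_Q\bigl(Gu+h(\phi(\hat k)-\phi(k))\bigr)+o(|B|).
\end{align*}
Now $\cS(c^B+r)$ is computed from $\hat k$, which equals $k$ outside $B$. Subtracting $\cS(c)$ and adding the utility terms gives the claim.
\end{proof}

The local problems need not be convex. Irregularity ensures that almost no location is indifferent between two optimal plans.

\begin{lemma}\label{unique}
Let $Z$ be bounded, continuous, and Lipschitz in $x$ uniformly in $t$, and let $\nu\ge0$. Suppose that one of $k_0$, $k_T$ is irregular relative to the other. Then, for almost every $x$, the functional
\[w\mapsto j_x^Z(w)+\nu\|w\|^2_{L^2(0,T)}\]
has exactly one minimizer on $\cB_x$, and every minimizing sequence converges to it in $L^2(0,T)$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, weak convergence of $w$ in \eqref{localstate} implies uniform convergence of $s$. So the functional is the sum of a weakly continuous part and a continuous, strongly convex part. Every minimizing sequence therefore has a subsequence which converges weakly to a minimizer. The values of the strongly convex part converge to its value at the limit, so the convergence is strong. It remains to prove uniqueness.

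\emph{Step 1.} Let $w_1\ne w_2$ be minimizers at a point $x\in\Omega$, with states $s_1,s_2$. The part of the functional which depends on the state has the gradient $-\lambda_i$ at $w_i$, where
\begin{align*}
-\lambda_i'&=(A_0a\,p'(s_i)-b)\lambda_i+G+h\phi'(s_i)+\min\{0,s_i\}/\rho_2,\\
\lambda_i(T)&=(s_i(T)-k_T(x))/\rho_1 .
\end{align*}
Since the other part is convex, $w_i$ minimizes $\int_0^T(-\omega U(w)+\nu w^2-\lambda_iw)\,dt$ on $\cB_x$. Hence $w_i(t)$ minimizes the integrand for almost every $t$, and strong concavity gives $\kappa\omega|w_1-w_2|\le|\lambda_1-\lambda_2|$. With Assumption \ref{smooth} c), we obtain
\[|(s_1-s_2)'|+|(\lambda_1-\lambda_2)'|\le C_x\bigl(|s_1-s_2|+|\lambda_1-\lambda_2|\bigr).\]
If $(s_1,\lambda_1)$ and $(s_2,\lambda_2)$ agreed at one time, they would agree at all times, and $w_1=w_2$ would follow. In view of the initial and terminal conditions, we conclude that
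\begin{equation}\label{differ}
\lambda_1(0)\ne\lambda_2(0)\qquad\text{and}\qquad\lambda_1(T)\ne\lambda_2(T).
\end{equation}

\emph{Step 2.} Let $f$ be the irregular one of $k_0,k_T$, and let $v$ be the other one. Let $V(x,z)$ be the minimal value of the local problem when $f(x)$ is replaced by $z\in\R$. The cost of the fixed control $w_i$ is a differentiable function of $z$. It lies above $V(x,\cdot)$ and touches it at $z=f(x)$. Its derivative there is $\lambda_i(0)$ if $f=k_0$, and $-\lambda_i(T)$ if $f=k_T$. By \eqref{differ}, there is a rational number $q$ strictly between the two derivatives. For all large integers $N$ we then have $|f(x)|+|v(x)|\le N$ and
\begin{equation}\label{kink}
V(x,z)\le V(x,f(x))+q(z-f(x))-\tfrac1N|z-f(x)|\quad\text{if }|z-f(x)|\le\tfrac1N .
\end{equation}
So the points with two minimizers are covered by countably many sets $M\subset\Omega$, on each of which $q$ and $N$ are fixed and $f$ takes values in an interval of length $1/N$.

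\emph{Step 3.} Let $x,y\in M$. Truncating a control in $\cB_x$ at the bounds $c_{min}(y,\cdot)$ and $c_{max}(y,\cdot)$ changes it by at most $C\|X_v(x)-X_v(y)\|_Y$ in $L^1(0,T)$. The functions $Z$ and $\omega$ are Lipschitz in space, and $U$ is Lipschitz on $I$. Gronwall's lemma and the symmetry in $x,y$ therefore give
\[|V(x,z)-V(y,z)|\le C_N\|X_v(x)-X_v(y)\|_Y\qquad\text{for }|z|\le N .\]
We add \eqref{kink} at $x$ with $z=f(y)$ to \eqref{kink} at $y$ with $z=f(x)$. The terms with $q$ cancel, and we get
\[|f(x)-f(y)|\le NC_N\|X_v(x)-X_v(y)\|_Y .\]
A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space \citep{mcshane}. Hence $f=\Lambda\circ X_v$ on $M$ for a Lipschitz function $\Lambda$ on $Y$, and $M$ is a null set.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge1$, $\alpha=0$, $\beta\ge0$, and let Assumptions \ref{basic} and \ref{smooth} hold.
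\begin{itemize}
\item[(i)] If one of $k_0$, $k_T$ is irregular relative to the other, then \eqref{OCP} has an optimal control. Every minimizing sequence has a subsequence which converges strongly in $L^2(Q)$ to an optimal control.
\item[(ii)] There is a dense $G_\delta$ set $\mathcal G\subset H$, depending only on $k_0$, $A_0$, $c_{min}$ and $c_{max}$, such that these conclusions hold for all targets in $\mathcal G$. For every $k_T\in H$ and $\zeta\in\mathcal G$, they hold for the target $k_T+r\zeta$ for all but countably many $r\in\R$. The same is true with the roles of $k_0$ and $k_T$ exchanged.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Lemma \ref{generic}. To prove (i), let $J_*$ be the infimum, which is finite, and let $(c^0_m)$ be a minimizing sequence. Choose $\eta_m>0$ with $\eta_m\to0$ and $J(c^0_m)\le J_*+\eta_m^2$.

The set $\cB$ is complete for the metric $\varrho(c,\tilde c):=\int_Q\omega|c-\tilde c|$. Its elements have a common majorant in $L^2(Q)$, so $\varrho(c_m,\tilde c_m)\to0$ implies $\|c_m-\tilde c_m\|_Q\to0$. Hence
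\[\Psi_m(c):=\Bigl[\bigl(J(c)-J_*+\eta_m^2\bigr)_+^2+\bigl(\|c\|_Q^2-\overline C^2\bigr)_+^2\Bigr]^{1/2}\]
is continuous on $\cB$. It is positive by the definition of $J_*$, and $\Psi_m(c_m^0)\le2\eta_m^2$. For a nonnegative continuous function on a complete metric space and a point with this bound, the principle of \citet{ekeland} provides $c_m\in\cB$ with
\begin{equation}\label{EVP}
\varrho(c_m,c_m^0)\le2\eta_m,\qquad \Psi_m(c_m)\le\Psi_m(c)+\eta_m\varrho(c,c_m)\quad\text{for all }c\in\cB .
\end{equation}
Let $(\nu_m^0,\nu_m)$ be the pair of positive parts in $\Psi_m(c_m)$, divided by $\Psi_m(c_m)$. This unit vector is the gradient of $(r_1,r_2)\mapsto((r_1)_+^2+(r_2)_+^2)^{1/2}$ at the point in question. Put $Z_m:=Z(c_m)$ and
\[j_{x,m}(w):=\nu_m^0\,j_x^{Z_m}(w)+\nu_m\|w\|_{L^2(0,T)}^2 .\]

Take a countable dense subset of $L^2(0,T)$ and truncate its elements at $c_{min}$ and $c_{max}$. This gives countably many $\tilde c\in\cB$ whose sections $\tilde c(x,\cdot)$ are dense in $\cB_x$ for almost every $x$. We insert the controls $c_m^B$ of Lemma \ref{needle} into \eqref{EVP}, divide by $|B|$, and let $B$ shrink to its center. Lebesgue's differentiation theorem and the continuity of $j_{x,m}$ show that, for almost every $x$,
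\begin{equation}\label{almost}
j_{x,m}(c_m(x,\cdot))\le\inf_{\cB_x}j_{x,m}+\eta_mT|I|\qquad\text{for all }m .
\end{equation}

By Lemma \ref{gradient} and the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $(\nu_m^0,\nu_m)\to(\nu^0,\nu)$ and $Z_m\to Z$ locally uniformly. The limit $Z$ is bounded, continuous, and Lipschitz in $x$ uniformly in $t$. This subsequence does not depend on $x$. For almost every $x$, Gronwall's lemma shows that $j_{x,m}$ converges uniformly on $\cB_x$ to $\nu^0j_x^Z+\nu\|\cdot\|_{L^2(0,T)}^2$. By \eqref{almost}, $(c_m(x,\cdot))_m$ is a minimizing sequence for this functional.

If $\nu^0>0$, this sequence converges in $L^2(0,T)$ for almost every $x$, by Lemma \ref{unique}. If $\nu^0=0$, then $\nu=1$, and it converges to the element of least norm in $\cB_x$. In both cases, dominated convergence shows that $(c_m)$ converges in $L^2(Q)$. By \eqref{EVP}, $(c_m^0)$ has the same limit. The limit lies in $\Uad$, and it is optimal because $J$ is continuous on $\cB$.
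\end{proof}

\section{Economies without an Optimal Control}

In the following two examples, the planner would like to run two different plans on two finely interlaced halves of a closed ball $E$. We write $\Gamma:=\Gamma_\varepsilon$ and
\[\sigma_m(x):=\one_E(x)\operatorname{sign}\sin(mx_1).\]
Convolution with $\Gamma$ is a compact operator from $L^2(E)$ to $H$. Hence
\begin{equation}\label{osc}
\Gamma*(\sigma_mv)\to0\quad\text{in }L^2(Q)\qquad\text{for every }v\in L^2(Q).
\end{equation}
In both examples, $\overline C$ is so large that $\Uad=\cB$. The first one satisfies all hypotheses of Theorem \ref{main} (i) except for the strong concavity of $U$.

\begin{theorem}\label{flat}
Let $\alpha=0$ and $\beta>0$, and let $n$ and all other numerical parameters be arbitrary. Let $\phi=1$, $p=\tanh$, $A_0=c_{max}=\one_E$ and $c_{min}=0$. Let $U:\R\to\R$ be concave, nondecreasing, and constant on $[1/4,\infty)$. Then there are $k_0>0$ and $k_T\ge0$, with $k_T$ irregular relative to $k_0$, such that \eqref{OCP} has no optimal control.
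\end{theorem}

\begin{proof}
Here $F=a(t):=e^{t/(1+\xi)}$ and $\Omega=E$. Let $k_0:=M\one_E+e^{-|x|^2}$ and consider
\begin{equation}\label{linear}
v_t+bv=\beta\,\Gamma*v+f,\qquad v(0)=k_0,\qquad |f|\le(e^T+1)\one_E .
\end{equation}
The semigroup $\Sigma(t)=e^{-bt}\sum_{j\ge0}\frac{(\beta t)^j}{j!}(\Gamma*)^j$ is positive and satisfies $\Sigma(s)\one_E\ge e^{-bs}\one_E$. Thus $v(t)\ge(M-Te^{bT}(e^T+1))\Sigma(t)\one_E$. We fix $M$ so large that $v\ge\one_E$ for all such $f$.

\emph{Step 1: two plans.} Let $c^0:=\one_E$ on the middle third of $[0,T]$ and $c^0:=\frac12\one_E$ otherwise, and let $k^0:=k(c^0)$. Let $\zeta$ be bounded and irregular relative to $k_0$, for instance the arctangent of an irregular function. For small $\eta>0$ we construct solutions of
\begin{equation}\label{two}
\partial_tk_\pm+bk_\pm=\beta\,\Gamma*\bar k+\one_E\,a\,p(k_\pm)-c_\pm,\qquad \bar k:=\tfrac12(k_++k_-),
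\end{equation}
with $k_\pm(0)=k_0$. Outside $E$ we take $c_\pm=0$, so that $k_+=k_-$ there. On $E$ we prescribe $k_\pm-k^0=\pm\eta t$ on the first third of $[0,T]$, and $c_\pm=1$ on the middle third. On the last third we let $k_\pm-k^0$ be affine in $t$ on $E$, with final value $\eta\zeta$. Where $k_\pm$ is prescribed, \eqref{two} defines $c_\pm$. Elsewhere it is a differential equation in $L^2\cap L^\infty$ with Lipschitz right-hand side.

By Gronwall's lemma, $k_\pm-k^0$ and its time derivative are $O(\eta)$ uniformly, and so is $c_\pm-c^0$. For small $\eta$ we therefore have $1/4\le c_\pm\le1$ on $E$. Then $\bar k$ solves a problem of the form \eqref{linear}, so $k_\pm\ge0$ everywhere and $k_\pm>0$ on $E$. On $E$ and during the middle third, $k_+$ and $k_-$ solve the same scalar equation, and hence $k_+>k_-$ there. We put $k_T:=k_+(T)=k_-(T)$. On $E$ this is $k^0(T)+\eta\zeta$, so by Lemma \ref{generic} we can choose $\eta$ such that $k_T$ is irregular.

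\emph{Step 2: the infimum.} Clearly $J\ge J_*:=-\int_Q\omega U(c_{max})$ on $\Uad$. Let $(k_m,c_m)$ equal $(k_+,c_+)$ where $\sigma_m\ge0$, and $(k_-,c_-)$ elsewhere. Then $k_m$ is the state of $c_m+\beta\,\Gamma*(k_m-\bar k)$. By \eqref{osc} and Theorem \ref{wellposed}, $k(c_m)-k_m\to0$ in $C([0,T];H)$. Since $k_m\ge0$, $k_m(T)=k_T$ and $U(c_m)=U(c_{max})$, we get $J(c_m)\to J_*$.

\emph{Step 3: it is not attained.} Let $c$ be optimal and $k=k(c)$. Then $k(T)=k_T=\bar k(T)$. Both $k$ and $\bar k$ solve problems of the form \eqref{linear}. If $f$ now denotes the difference of their sources, then
\[\sum_{j\ge0}(\Gamma*)^jf_j=0,\qquad f_j:=\frac{\beta^j}{j!}\int_0^T(T-t)^je^{-b(T-t)}f(t)\,dt ,\]
and the series converges absolutely in $H$. So $f_0$ is the convolution of $\Gamma$ with an element of $H$, and hence real analytic. It vanishes outside $E$, so $f_0=0$. As convolution with $\Gamma$ is injective, we can cancel one factor and repeat the argument. Thus all $f_j$ vanish, and the Weierstrass approximation theorem gives $f=0$. Therefore $k=\bar k$. On $E$ and during the middle third, this means
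\[c=1+a(t)\bigl(p(\bar k)-\tfrac12p(k_+)-\tfrac12p(k_-)\bigr)>1 ,\]
since $p$ is strictly concave on $[0,\infty)$. This contradicts $c\le c_{max}$.
\end{proof}

The second example satisfies all hypotheses of Theorem \ref{main} (i) except for the irregularity. Here the productivity spillover is what makes an uneven distribution of capital attractive.

\begin{theorem}\label{strong}
Let $n\ge1$, $\alpha=0$, $\mu=\varepsilon$, $T=\rho_1=1$, and let $\varepsilon,\tau,\gamma,\rho_2>0$ be arbitrary. The remaining data can be chosen such that Assumptions \ref{basic} and \ref{smooth} hold and \eqref{OCP} has no optimal control. In this example $\beta,\delta,k_0>0$ and $c_{min}\ge0$, the function $U$ is increasing on $I$, $\phi$ is positive and convex, and $p$ is bounded, nondecreasing, and concave on $[0,\infty)$.
\end{theorem}

\begin{proof}
We use two small parameters, first $t_1\in(0,1)$ and then $\eta>0$, which is chosen small depending on $t_1$. The words ``in the limit'' mean that $\eta\to0$ and afterwards $t_1\to0$. Constants $C$ do not depend on $\eta$. We set
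\[\beta=\delta=\eta^2,\qquad\xi=1/\eta,\qquad U(c)=c-\tfrac\eta2c^2 .\]
Since $\mu=\varepsilon$, we treat $\Phi$ as a scalar. For $\Phi\ge0$ and $t\in[0,1]$,
\begin{equation}\label{Fder}
F=\exp\Bigl(\frac{t\eta\Phi}{1+\eta\Phi}\Bigr),\qquad F_\Phi=\frac{t\eta F}{(1+\eta\Phi)^2},\qquad F_{\Phi\Phi}\le-\frac{t\eta^2}{(1+\eta\Phi)^3}.
\end{equation}

\emph{Step 1: a scalar functional.} Choose $a_0,M>0$ such that $R_0(t):=a_0te^{-Mt}$ satisfies $\int_0^1R_0\,dt=6$ and $\int_0^1tR_0\,dt\le1/2$. Put
\[R(t):=R_0(t)\exp\bigl((1-t/t_1)_+\bigr),\qquad d:=t_1^{-1}\one_{[0,t_1]},\]
and let $y'+by=d$, $y(0)=0$. For $w,g\in L^1(0,1)$ let $u'+bu=w+g$, $u(0)=0$, and
\[q(w,g):=\tfrac12u(1)^2-\int_0^1R\,(e^u-u\cosh y)\,dt .\]
The gradient of $q$ with respect to either argument is the function
\begin{equation}\label{gradq}
t\mapsto e^{-b(1-t)}u(1)-\int_t^1e^{-b(r-t)}R(r)\bigl(e^{u(r)}-\cosh y(r)\bigr)\,dr .
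\end{equation}
At $(w,g)=(\pm d,0)$ we have $u=\pm y$, so \eqref{gradq} equals $\pm\ell$ for one function $\ell$. In the limit,
\begin{equation}\label{positive}
\int_0^1\ell y\,dt\ \longrightarrow\ 1-\sinh(1)\int_0^1tR_0\,dt>\tfrac13 .
\end{equation}

\emph{Step 2: the data.} Let $D$ be a closed ball disjoint from $E$, and let $A_0:=\one_D$. Let $p$ be smooth and Lipschitz with the stated properties, $p(0)=0$, and $p=1$ on $[1,\infty)$. The function $\psi_0:=R/(t\,\Gamma*\one_D)$ is positive and continuous on $E\times[0,1]$. Put $L:=\max|\log\psi_0|+3$ and $K:=L+5$. Let $\phi$ be smooth, convex and Lipschitz, with $\phi=1$ on $(-\infty,3]$ and $\phi(s)=1+e^{s-K}$ for $|s-K|\le L$.

Given functions $\psi>0$ on $E\times[0,1]$ and $\zeta$ on $E$, let $\bar k$ equal $K+\log\psi$ on $E$, equal $2$ on $D$, and equal $e^{-bt-|x|^2}$ elsewhere. Define $\bar\Phi$, $\bar c$, $\bar\lambda$ and $\theta$ by
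\begin{gather*}
\bar\Phi=1+\cosh(y)\,\Gamma*(\one_E\psi),\qquad
\bar c=-\bar k_t-b\bar k+\beta\,\Gamma*\bar k+\one_DF(t,\bar\Phi),\\
-\bar\lambda_t+b\bar\lambda=\beta\,\Gamma*\bar\lambda-R\cosh(y)\one_E,\qquad
\bar\lambda(1)=\zeta\one_E-\eta^{-1}\one_D,\\
\theta=\bar\lambda+\omega(1-\eta\bar c).
\end{gather*}
We determine $\psi$ and $\zeta$ such that, on $E$,
\begin{align}
\psi\,\Gamma*\bigl(\one_D\bar\lambda F_\Phi(t,\bar\Phi)\bigr)&=-R,\label{condA}\\
2\int_0^1\theta\,d\,dt&=q(-d,0)-q(d,0).\label{condB}
\end{align}

To this end, write $\bar\lambda=-\eta^{-1}e^{-b(1-t)}\one_D+\tilde\lambda$. Then $\tilde\lambda(1)=\zeta\one_E$ and
\[-\tilde\lambda_t+b\tilde\lambda=\beta\,\Gamma*\tilde\lambda-\eta e^{-b(1-t)}\Gamma*\one_D-R\cosh(y)\one_E .\]
So $\tilde\lambda$ is bounded, continuous on $E$, of class $C^1$ in time, and depends smoothly on $(\eta,\zeta)\in\R\times C(E)$, also at $\eta=0$. Let $\mathcal X$ be the Banach algebra of continuous functions $[0,1]\to C(E)$ which are $C^1$ on $[0,t_1]$ and on $[t_1,1]$. We divide \eqref{condA} by $-t$, using \eqref{Fder}. The two conditions then form an equation in $\mathcal X\times C(E)$ which is smooth in $(\eta,\psi,\zeta)\in\R\times\mathcal X\times C(E)$ near $\eta=0$, $\psi=\psi_0$.

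At $\eta=0$ we have $\theta=\zeta-\int_t^1R\cosh y\,dr+\omega$ on $E$. The conditions then say that $\psi\,\Gamma*\one_D=R/t$ and that $\zeta$ is a given continuous function $\zeta_0$. Their derivative with respect to $(\psi,\zeta)$ is invertible. The implicit function theorem yields a solution for small $\eta$, which tends to $(\psi_0,\zeta_0)$ as $\eta\to0$. We now set
\[k_0:=\bar k(0),\quad k_T:=\bar k(1)-\bar\lambda(1),\quad c_{min}:=\bar c-d\,\one_E,\quad c_{max}:=\bar c+d\,\one_E .\]
As $\eta\to0$, we have $\bar c\to M+d$ on $E$ and $\bar c\to1$ on $D$, uniformly. Elsewhere, $\bar c=\beta\,\Gamma*\bar k\ge0$. Hence the data have all the stated properties for small $\eta$.

\emph{Step 3: one location.} For $x\in E$ and $|w|\le d$ put
\[j_x(w,g):=q(w,g)+\int_0^1\bigl(\theta w+\tfrac\eta2\omega w^2\bigr)dt .\]
By \eqref{condB}, $j_x(d,0)=j_x(-d,0)=:j_x^*$. Let $s:=\int_0^1w\,dt\in[-1,1]$, and let $\sigma:=1$ if $s\ge0$ and $\sigma:=-1$ otherwise. Then $z:=\|w-\sigma d\|_{L^1}=1-|s|$.

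In the limit, the oscillation of $\theta(x,\cdot)$ on $[0,t_1]$ tends to zero. By \eqref{condB}, its mean there tends to $6(\sinh1-\cosh1)$. Together with \eqref{gradq}, this shows that the gradient of $j_x(\cdot,0)$ at $w$ tends to $P'(s)$, uniformly in $x$, $w$ and $t\in[0,t_1]$, where
\[P(s):=\tfrac12s^2-6e^s+6s\sinh1 .\]
We fix $t_1$ such that, for all small $\eta$, the error is at most $1/4$ and the integral in \eqref{positive} exceeds $1/3$. Since $P(1)=P(-1)$ and $P''\le-1$ on $[-1,1]$, we have $P(s)-P(\sigma)\ge(1-s^2)/2\ge z/2$. Integrating the gradient along the segment from $\sigma d$ to $w$ gives $j_x(w,0)\ge j_x^*+z/4$. On bounded sets, \eqref{gradq} is a Lipschitz function of $(w,g)$ from $L^1\times L^1$ to $L^\infty$. With Young's inequality and $z\le1$, we obtain for $|g|\le1$
\begin{equation}\label{localineq}
j_x(w,g)\ge j_x^*+\tfrac18z^2+\sigma\int_0^1\ell g\,dt-C\int_0^1g^2\,dt .
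\end{equation}

\emph{Step 4: the whole economy.} Let $c=\bar c-w\in\Uad$, $k=k(c)$ and $u:=k-\bar k$. As long as $|u|\le1+\one_E$, the choice of $p$ and $\phi$ gives
\begin{gather*}
u_t+bu=g+f+w,\qquad g:=\beta\,\Gamma*u,\qquad f:=\one_D\bigl(F(t,\Phi)-F(t,\bar\Phi)\bigr),\\
\Phi-\bar\Phi=\Gamma*\bigl(\one_E\psi(e^u-\cosh y)\bigr).
\end{gather*}
Then $|f|+|g|\le C\eta$, and so $|u|\le\one_E+C\eta$. Since the data are bounded, $u$ is continuous in time with values in $L^\infty$. For small $\eta$, these relations therefore hold on all of $[0,1]$.

We have $k(1)-k_T=u(1)+\bar\lambda(1)$. The equation for $\bar\lambda$ and \eqref{condA} give
\begin{gather*}
\langle\bar\lambda(1),u(1)\rangle_H=\int_Q\bigl(\bar\lambda(f+w)+\one_ER\,u\cosh y\bigr),\\
\int_D\bar\lambda F_\Phi(t,\bar\Phi)(\Phi-\bar\Phi)\,dx=-R\int_E(e^u-\cosh y)\,dx .
\end{gather*}
Expanding the quadratic terms of $J$, we arrive at
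\begin{equation}\label{identity}
\begin{split}
J(c)=J_*&+\int_E\bigl(j_x(w,g)-j_x^*\bigr)dx+\int_0^1\!\!\int_D\bar\lambda\bigl(f-F_\Phi(t,\bar\Phi)(\Phi-\bar\Phi)\bigr)dx\,dt\\
&+\tfrac12\|u(1)\|^2_{L^2(\R^n\setminus E)}+\tfrac1{2\rho_2}\|\min\{0,k\}\|_Q^2
\end{split}
\end{equation}
with a number $J_*$ which does not depend on $c$. On $D$ we have $\bar\lambda\le-1/(2\eta)$. By \eqref{Fder}, the integrand on $D$ is at least $t\eta(\Phi-\bar\Phi)^2/8$, while $|f|\le3t\eta|\Phi-\bar\Phi|$. For small $\eta$, this integrand is thus at least $f^2$.

Define $\sigma(x)$ and $z(x)$ from $w(x,\cdot)$ as in Step 3, and extend them by zero outside $E$. Put
\[S:=\|z\|_H+\|f\|_Q,\qquad N:=\langle\sigma,\Gamma*\sigma\rangle_H^{1/2}.\]
The Fourier multiplier of $\Gamma$ takes values in $(0,1]$, and $\sigma\ne0$. Hence $N>0$ and $\|\Gamma*\sigma\|_H\le N$. The function $v:=u-\sigma y$ satisfies
\[v_t+bv=g+f+w-\sigma d,\qquad g=\beta y\,\Gamma*\sigma+\beta\,\Gamma*v .\]
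So $\sup_t\|v\|_H\le\|g\|_Q+S$ and $\|g\|_Q\le\beta(N+\sup_t\|v\|_H)$. For $\beta\le1/2$ this gives
\[\sup_t\|v\|_H\le2(\beta N+S),\qquad\|g\|_Q\le2\beta(N+S).\]
Moreover,
\[\int_Q\sigma\ell g=\beta N^2\int_0^1\ell y\,dt+\beta\int_0^1\ell\,\langle\Gamma*\sigma,v\rangle_H\,dt\ge\tfrac\beta3N^2-C\beta N(\beta N+S).\]
We insert these bounds and \eqref{localineq} into \eqref{identity}. For small $\eta$, and for all $c\in\Uad$,
\[J(c)-J_*\ge\tfrac1{16}S^2+\tfrac\beta3N^2-C\beta NS-C\beta^2(N^2+S^2)\ge\tfrac\beta6N^2>0 .\]

\emph{Step 5: the infimum is $J_*$.} Let $w_m:=\sigma_md$. On $E$ we have $e^{\sigma_my}-\cosh y=\sigma_m\sinh y$. By \eqref{osc}, the nonnegative function $\bar k+\sigma_my$ is therefore the state of a control which differs from $\bar c-w_m$ by $o(1)$ in $L^2(Q)$. By Theorem \ref{wellposed}, the corresponding functions $u_m$ of Step 4 satisfy $u_m-\sigma_my\to0$ in $C([0,1];H)$. Hence $g_m\to0$ and $\Phi_m-\bar\Phi\to0$ in $L^2(Q)$, and every term after $J_*$ in \eqref{identity} tends to zero. So $J_*$ is the infimum, and by Step 4 it is not attained.
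\end{proof}

The Laplace operator is thus not needed to solve the capital accumulation equation, but it is needed to guarantee an optimal plan for all data. Without it, a planner may gain from treating almost identical neighbors differently on ever finer scales. Under Assumption \ref{smooth}, enough heterogeneity in the initial capital or in the target rules this out. Theorem \ref{main} makes no statement about purely nonlocal economies in which all data are smooth. We also leave open whether an example as in Theorem \ref{strong} exists with $\mu<\varepsilon$, or with consumption bounds that do not depend on time.

\end{document}
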